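# Proxy-Based Causal Discovery by Discretization: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy of an unobserved confounder can be used to test whether one variable causes another. The paper *Causal Discovery with Unobserved Variables: A Proxy Variable Approach* extends such a test to continuous variables through two theorems: a bound on the discretization error, and a chi-square limit for the test statistic. We prove the first at full strength by one averaging argument, with fewer assumptions and a better constant. The second, which is the main theorem, is **false as stated, so it has no proof at full strength**. We give a smooth model that meets all its hypotheses, in which the limiting type-I error exceeds the nominal level for all interval bins and can equal one. We then prove two corrected versions, under additional conditions, by one projection argument. Finally, we show that a change of statistic alone cannot give a generally valid and consistent test.

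## 1 Introduction

Deciding from observational data whether $X$ causes $Y$ is difficult when a confounder or mediator $U$ is hidden. If $U$ is discrete and has an informative proxy $W$, then $\mathbb H_0: X\perp\!\!\!\perp Y\mid U$ makes $pr(y\mid x)$ a linear function of $P(W\mid x)$. Miao et al. (2018) proposed to test this relation through a regression residual.

The source paper [S] applies that test to binned continuous variables. Its Theorem 4.3 bounds the error caused by binning $U$. Its Theorem 4.6 asserts that the statistic $T_y$ has a chi-square limit as the bins shrink and the sample grows. We call these Thm. S4.3 and Thm. S4.6. The following model shows that the second does not hold.

**Example 1.1.** Let $U$ be uniform on $[0,1]$. Given $U=u$, let $X,W,Y$ be independent, each with density
$$f_u(t)=e^{ut}\Big/\int_0^1e^{us}\,ds,\qquad t\in[0,1].$$
Take the outcome level $y=[0,\frac12]$. Then $\mathbb H_0$ and all hypotheses of Thm. S4.6 hold for interval bins. Yet if $\frac12$ is not a cut point for $W$, the rejection probability tends to one as $n\to\infty$, however fine the bins. If it is a cut point, the nominal 5% test with one degree of freedom has limiting type-I error above 15%.

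This paper makes three contributions:

1. It proves a stronger form of Thm. S4.3 without auxiliary lemmas (Thm. 4.1).
2. It gives a short proof of two corrected forms of Thm. S4.6, allowing a growing number of bins (Thm. 4.3).
3. It disproves Thm. S4.6 (Thm. 5.1), and shows that its hypotheses leave a large class of smooth alternatives undetectable by any valid test (Prop. 5.3).

## 2 Related works

**Testing with proxies.** The linear relation and the statistic are due to Miao et al. (2018), who built on Kuroki & Pearl (2014). The two theorems of [S] reappear as Prop. 4.9 and Thm. 4.15 of Liu et al. (2024). Wu et al. (2025) avoid binning by working with a bridge function, that is, a function of $W$ whose conditional mean given $U$ is $pr(y\mid U)$. Our Prop. 4.2 is an approximate form of this idea, which goes back to Miao et al. (2018).

**Discretization.** Binning a conditioning variable under smoothness conditions was analyzed by Neykov et al. (2021) and Warren (2021). Ou & Nabi (2026, Lemma 3.1) bound a similar difference of within-bin averages for mediation functionals. The averaging argument in Thm. 4.1 is elementary, and we claim no priority for it.

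**Overidentification and untestability.** Our corrected statistic is an overidentification statistic in the sense of Sargan (1958) and Hansen (1982), and its limit for fixed bins is classical. Miles et al. (2018) used such tests for a causal null with a mismeasured confounder. Prop. 5.3 is in the spirit of the impossibility results of Shah & Peters (2020) and Gunsilius (2018). Our rank computations are standard total-positivity arguments (Karlin, 1968). We know of no earlier counterexample to Thm. S4.6.

## 3 Preliminary

**Problem setup.** We observe $n$ independent copies of $(X,W,Y)$. The variables $X,U,W$ have bounded supports, and $X\perp\!\!\!\perp W\mid U$. As in [S, Remark 4.8], an edge $W\to Y$ is allowed. A level $y$ is a measurable set of outcomes, as in the test and in Lemma A.1 of [S]. Put $Z=\mathbf 1\{Y\in y\}$ and $g(u)=E[Z\mid U=u]$.

**Notations.** Deterministic partitions $\{A_i\}_{i\le I}$, $\{B_j\}_{j\le J}$, $\{C_k\}_{k\le K}$ into bins of positive probability define the labels $\tilde X,\tilde U,\tilde W$. Let $m=\max_j\operatorname{diam}B_j$, $r=I-K\ge1$, and
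$$p_i=P(X\in A_i),\qquad q_i=E[Z\mid X\in A_i],\qquad Q_{ki}=P(W\in C_k\mid X\in A_i).$$
Write $p=\min_ip_i$, and let $\gamma$ be the $K$-th largest singular value of $Q$. Bin $A_i$ contains $N_i$ observations, and $\hat q,\hat Q$ are the empirical frequencies. For $\beta\in\mathbb R^K$, we write $\beta(\tilde W)$ for its $\tilde W$-th entry, and $\operatorname{osc}\beta=\max_k\beta_k-\min_k\beta_k$. Unmarked norms are Euclidean or operator norms.

**The hypotheses of [S].**

- **(A1)** $J=K$, and $P(\tilde W\mid\tilde U,x)$ is invertible for every $x$.
- **(A2)** The laws of $Y$ and of $W$ given $U=u$ are Lipschitz in $u$ in total variation, with constants $L_Y,L_W$. So are their laws given $(U=u,X)$, with constants $L_{Y|X},L_{W|X}$.
- **(A3)** $Q$ has rank $K$.

**The statistic.** For a $K\times I$ matrix $M$ and positive weights $s_i$, define
$$T(M,s)=\min_{b\in\mathbb R^K}\sum_{i=1}^I\frac{N_i\,(\hat q-M^\top b)_i^2}{s_i^2}.\tag{1}$$
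With the estimators of [S, Appendix C], the statistic $T_y=n\xi_y^\top\xi_y$ of that paper is
$$T_y=T(\hat Q,\hat s),\qquad \hat s_i^2=\hat q_i(1-\hat q_i).$$
The factor $n$ is misprinted in places in [S]. We use the factor at the end of its proof, which is also that of Miao et al. A statistic is set to zero when it is undefined.

**The claim.** Thm. S4.6 asserts that (A1)–(A3) and $\mathbb H_0$ imply $T_y\to_d\chi_r^2$ as $m\to0$ and $n\to\infty$.

## 4 Methodology

Sec. 4.1 separates the errors in the statistic, Sec. 4.2 bounds the error due to binning, and Sec. 4.3 gives the corrected limit theorem. The proofs are in Appendices A and B.

### 4.1 Separating the sources of error

Fix any $\beta\in\mathbb R^K$ and put $\delta=q-Q^\top\beta$. Substituting $\beta+b$ for $b$ in (1) shows that $T(\hat Q,s)$ is unchanged when its response $\hat q$ is replaced by
$$\hat q-\hat Q^\top\beta=(\hat q-q)-(\hat Q-Q)^\top\beta+\delta.\tag{2}$$

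The weights $\hat s$ account only for the first term. The proof in [S] discards the second because $\hat Q\to_pQ$, and the third because it argues that $\delta\to0$. Both terms are multiplied by $\sqrt n$, so neither reason suffices.

The left side of (2) is simply the vector of bin averages of the single variable $Z-\beta(\tilde W)$. Our proof works with that variable directly.

### 4.2 Bounding the discretization error

Under $\mathbb H_0$, conditioning on $X$ changes only the weights with which $g$ is averaged over a bin. This gives the following bound.

**Theorem 4.1** (Discretization error). *Suppose that $\mathbb H_0$ holds and that the law of $Y$ given $U=u$ is $L_Y$-Lipschitz in total variation. For almost every $x$ with $P(U\in B_j\mid x)>0$,*
$$|pr(y\mid U\in B_j,x)-pr(y\mid U\in B_j)|\le L_Y\operatorname{diam}B_j.$$

Thm. S4.3 bounds the same difference by $\epsilon$ when $\operatorname{diam}B_j\le\frac12\min\{\epsilon/L_Y,\epsilon/L_{Y|X}\}$, so it follows at once.

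The same averaging bounds $\delta$, with no need to compare two inverse matrices.

**Proposition 4.2** (Approximate linearity). *Assume $\mathbb H_0$, (A1) and (A2). For almost every $x_0$, the vector $\beta^\top=P(y\mid\tilde U,x_0)P(\tilde W\mid\tilde U,x_0)^{-1}$ satisfies*
$$\|q-Q^\top\beta\|_\infty\le(L_Y+L_W\operatorname{osc}\beta)\,m.$$

### 4.3 Hypothesis tests with a chi-square limit

There are two ways to handle the middle term of (2).

- If $Q$ is known, use $T_y^\circ=T(Q,\hat s)$, for which the term is absent.
- Otherwise, include the term in the weights. Let $\hat\beta$ be the ordinary least-squares coefficient of $\hat q$ on $\hat Q^\top$. Let $s_i^*$ be the empirical standard deviation of $Z-\hat\beta(\tilde W)$ in bin $A_i$, and use $T_y^*=T(\hat Q,s^*)$.

**Theorem 4.3** (Corrected asymptotic validity). *Let the partitions be fixed or depend on $n$, with $r$ fixed and (A3) in force. Suppose that, for some deterministic $\beta=\beta_n$, the vector $\delta=q-Q^\top\beta$ satisfies*
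$$n\sum_ip_i\delta_i^2\to0.\tag{3}$$
*Let $c,\kappa>0$ be constants.*

*(a) If $q_i(1-q_i)\ge c$ for all $i$ and $np/\log I\to\infty$, then $T_y^\circ\to_d\chi_r^2$.*

*(b) If $\|\beta\|_\infty\le\kappa$, $\operatorname{Var}(Z-\beta(\tilde W)\mid X\in A_i)\ge c$ for all $i$, and $np\gamma^2/I^2\to\infty$, then $T_y^*\to_d\chi_r^2$.*

Combining part (a) with Prop. 4.2 gives our closest counterpart of Thm. S4.6.

**Corollary 4.4.** *Assume $\mathbb H_0$ and (A1)–(A3), with $r$ fixed and $q_i(1-q_i)\ge c$ for all $i$. Take $\beta$ from Prop. 4.2. If $np/\log I\to\infty$ and $\sqrt n\,m\,(L_Y+L_W\operatorname{osc}\beta)\to0$, then $T_y^\circ\to_d\chi_r^2$.*

*Remark 4.5.* The two rates in Cor. 4.4 are compatible. In Example 1.1 with equal-width bins and even $K$, the vector $\beta$ is the indicator of the bins in $[0,\frac12]$. Both rates then hold when $K\log K\ll n\ll K^2$.

Part (b) needs $n\gg K^3$, and there the bound of Prop. 4.2 is in general too weak to give (3). Condition (3) is then a separate assumption. It holds under $\mathbb H_0$ if, for instance, $g(U)=E[\beta(\tilde W)\mid U]$, as in the discrete model of Miao et al. (2018).

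## 5 Counterexamples

This section shows that the original hypotheses are insufficient. The proofs are in Appendix C.

### 5.1 Failure of the stated limit

**Theorem 5.1.** *In Example 1.1, take any partitions into nondegenerate intervals with $I>K=J$. Then $\mathbb H_0$ and (A1)–(A3) hold. Moreover:*

*(i) If $\frac12$ is not a cut point of $\{C_k\}$, then $T_y\to_p\infty$ as $n\to\infty$.*

*(ii) If $\frac12$ is a cut point, then for every $t>0$,*
$$\liminf_{n\to\infty}P(T_y>t)\ge P(\chi_r^2>8t/15).$$

*(iii) Change the model by drawing $Y$ from $f_U$ conditioned on the half of $[0,1]$ that contains $W$. Then $\mathbb H_0$ and (A1)–(A3) still hold. If $\frac12$ is a cut point, then $T_y=0$ almost surely for every $n$.*

Part (i) comes from the third term of (2), and part (ii) from the second. Neither uses an edge $W\to Y$. For $r=1$ and the 5% critical value $t\approx3.841$, the bound in (ii) is about $0.152$.

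The gap from $\chi_r^2$ does not shrink with the bins. Taking $I=K+r$ and $K\to\infty$ therefore refutes both the double limit and the iterated limit with $n\to\infty$ first. Part (iii) also rules out every coupling of $K$ to $n$ and every rescaling of the statistic.

*Remark 5.2.* These models also meet the hypotheses of Liu et al. (2024, Thm. 4.15). Tightness holds because $U$ is bounded. Completeness of $U\mid X$ and of $W\mid X$ follows from one and two applications, respectively, of the uniqueness of Laplace transforms. That statement therefore fails as well.

### 5.2 Changing the statistic is not enough

**Proposition 5.3.** *Let $(X,W)$ have the law in Example 1.1. Let $Y$ given $(X,W)$ have any conditional density that is positive and Lipschitz on $[0,1]^3$. Then this observed law also arises from a model with $X\perp\!\!\!\perp(W,Y)\mid U$ that satisfies (A1)–(A3) for all the partitions in Thm. 5.1.*

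Hence any test with asymptotic level $\alpha$ under the hypotheses of [S] has asymptotic power at most $\alpha$ against all these laws. They include true causal effects, such as Example 1.1 with $Y$ drawn from $f_{U+X}$. The null model we construct uses the edge $W\to Y$ and has $P(X=U)>0$. Assumptions (A1)–(A3) exclude neither feature.

## 6 Conclusion

The discretization theorem of [S] follows from the fact that two averages of a function differ by at most its oscillation. The chi-square theorem is false under its stated hypotheses. A chi-square limit does hold, under explicit rate conditions, once the bias is negligible at scale $n^{-1/2}$ and $Q$ is either known or has its sampling error included in the weights.

**Limitation and future work.** Thm. 4.3 assumes more than Thm. S4.6 and modifies the statistic. We do not claim that its rates are optimal, and we prove no power guarantee. We leave open a chi-square limit with estimated $Q$ in the range $n\ll K^2$, where Prop. 4.2 can control the bias.

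# Appendix

## A Bounding the discretization error

### A.1 Proof of Thm. 4.1

Under $\mathbb H_0$ we have $E[Z\mid U,X]=g(U)$. The two probabilities are therefore $E[g(U)\mid U\in B_j,x]$ and $E[g(U)\mid U\in B_j]$. Both lie in the interval $[\inf_{B_j}g,\ \sup_{B_j}g]$, whose length is at most $L_Y\operatorname{diam}B_j$. ∎

### A.2 Proof of Prop. 4.2

Let $d(u)=E[Z-\beta(\tilde W)\mid U=u]$. By (A2), $d$ is Lipschitz with constant $L=L_Y+L_W\operatorname{osc}\beta$. The two conditional independences give $E[Z-\beta(\tilde W)\mid U,X]=d(U)$.

The definition of $\beta$ thus says that $E[d(U)\mid U\in B_j,x_0]=0$ for every $j$. Since $d$ has an average equal to zero on each bin, $|d|\le Lm$ on each bin. Finally, $(q-Q^\top\beta)_i=E[d(U)\mid X\in A_i]$. ∎

## B Hypothesis tests with a chi-square limit

### B.1 Proof of Thm. 4.3

Define a matrix $M$ and a residual $R$ by
$$\text{(a)}\ \ M=Q,\ \ R=Z-(Q^\top\beta)_{\tilde X};\qquad\text{(b)}\ \ M=\hat Q,\ \ R=Z-\beta(\tilde W).$$
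In both cases the vector of bin averages of $R$ is $\bar R=\hat q-M^\top\beta$. Given $X\in A_i$, the residual has mean $\delta_i$ and variance $\sigma_i^2\ge c$, and $|R-\delta_i|\le\kappa':=1+2\kappa$. In case (b), $\gamma^2\le\|Q\|_F^2/K\le I/K\le r+1$. So $np/\log I\to\infty$ in both cases.

By Chernoff's bound, with probability at least $1-2Ie^{-np/8}\to1$,
$$np_i/2\le N_i\le2np_i\quad\text{for all }i.\tag{4}$$
We condition on the labels $\tilde X$ of the sample. It suffices to prove convergence along every deterministic sequence of labelings satisfying (4), since we may choose the worst labeling for each $n$. Given the labels, the observations are independent, and those in bin $i$ follow the law given $X\in A_i$.

Put $\Lambda=\operatorname{diag}(\sqrt{N_i}/\sigma_i)$. Substituting $\beta+b$ for $b$ in (1) gives
$$T(M,\sigma)=\operatorname{dist}^2\big(\Lambda\bar R,\ \operatorname{col}(\Lambda M^\top)\big).\tag{5}$$

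**Step 1: the limit.** The vector $G=\Lambda(\bar R-\delta)$ is centered and has identity covariance. By (3) and (4), $\|\Lambda\delta\|\to0$.

Let the $r$ columns of $H$ be an orthonormal basis of $\operatorname{col}(\Lambda Q^\top)^\perp$. Then $H^\top G$ has covariance $\mathrm{Id}_r$. It is a sum of $n$ independent centered vectors, each of norm at most $\kappa'/\sqrt{cnp/2}\to0$. The Lindeberg–Feller theorem gives $H^\top G\to_dN(0,\mathrm{Id}_r)$, so
$$D^2:=\|H^\top\Lambda\bar R\|^2\to_d\chi_r^2.$$
In case (a), $T(M,\sigma)=D^2$ by (5).

**Step 2: the estimated matrix (case (b) only).** Put $F=\Lambda Q^\top$, $\hat F=\Lambda\hat Q^\top$ and $\tau=\gamma^{-1}\sqrt{I/(np)}$. By assumption, $\tau\sqrt I\to0$. The multinomial variances and (4) give
$$E\|\hat F-F\|_F^2\le I/c,\qquad\sigma_{\min}(F)\ge\gamma\sqrt{np/2}\,/\kappa'.$$
Hence $\|\hat F-F\|/\sigma_{\min}(F)=O_p(\tau)$. In particular, $\sigma_{\min}(\hat F)\ge\sigma_{\min}(F)/2$ with probability tending to one.

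Let $\Pi=FF^+$ and $\hat\Pi=\hat F\hat F^+$ be the orthogonal projections onto the two column spaces, where $+$ denotes the pseudoinverse. Then
$$\hat\Pi-\Pi=\big[(\mathrm{Id}-\Pi)(\hat F-F)\hat F^+\big]^\top+(\mathrm{Id}-\hat\Pi)(\hat F-F)F^+,$$
so $\|\hat\Pi-\Pi\|=O_p(\tau)$. Also $\|\Lambda\bar R\|=O_p(\sqrt I)$, because $E\|G\|^2=I$. By (5),
$$\big|T(\hat Q,\sigma)^{1/2}-D\big|\le\|\hat\Pi-\Pi\|\,\|\Lambda\bar R\|=O_p(\tau\sqrt I)=o_p(1).$$
Thus $T(M,\sigma)\to_d\chi_r^2$ in both cases.

**Step 3: the estimated weights.** By (1),
$$\min_i(\sigma_i/s_i)^2\;T(M,\sigma)\le T(M,s)\le\max_i(\sigma_i/s_i)^2\;T(M,\sigma).$$
Since $\sigma_i^2\ge c$, it remains to show that $\max_i|s_i-\sigma_i|\to_p0$ for the weights used.

Let $\tilde\sigma_i$ be the empirical standard deviation of $R$ in bin $i$. Apply Hoeffding's inequality to $R-\delta_i$ and its square, and take a union bound over the bins. As $np/\log I\to\infty$, this gives $\max_i|\tilde\sigma_i-\sigma_i|\to_p0$. In case (a), $\hat s_i=\tilde\sigma_i$, and the proof is complete.

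In case (b), the bounds in Step 2 and (4) show that $\|\bar R\|$ and $\|\hat Q-Q\|$ are both $O_p(\gamma\tau)$. So with probability tending to one, $\sigma_{\min}(\hat Q^\top)\ge\gamma/2$ and $\hat\beta-\beta=(\hat Q^\top)^+\bar R$. The empirical standard deviation is a seminorm, and therefore
$$\max_i|s_i^*-\tilde\sigma_i|\le\|\hat\beta-\beta\|_\infty=O_p(\tau)=o_p(1).\qquad∎$$

## C Counterexamples

### C.1 A rank lemma

**Lemma C.1.** *Let $C_1,\dots,C_d$ partition $[0,1]$ into nondegenerate intervals. Let $\nu_1,\dots,\nu_d$ be probability measures carried by disjoint subintervals of $[0,1]$. In Example 1.1, both matrices*
$$\Big[\int P(W\in C_k\mid U=u)\,d\nu_j(u)\Big]_{k,j}\quad\text{and}\quad\Big[\int P(W\in C_k\mid X=x)\,d\nu_j(x)\Big]_{k,j}$$
*are invertible.*

*Proof.* List both families of intervals from left to right. By Rolle's theorem and induction, a nonzero linear combination of $d$ distinct exponentials has at most $d-1$ real zeros. Hence $\det[f_{u_j}(t_k)]\ne0$ whenever $u_1<\dots<u_d$ and $t_1<\dots<t_d$. This set of arguments is connected, so the sign is constant.

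Integrating each $t_k$ over $C_k$ and each $u_j$ against $\nu_j$ preserves this strict sign. By multilinearity, the result is the determinant of the first matrix.

The density of $(X,W)$ is $\varphi(x,w)=\int_0^1f_u(x)f_u(w)\,du$. For increasing $(x_j)$ and $(w_k)$, Andréief's identity (the integral Cauchy–Binet formula) gives
$$\det[\varphi(x_j,w_k)]=\int_{u_1<\dots<u_d}\det[f_{u_l}(x_j)]\,\det[f_{u_l}(w_k)]\,du>0,$$
because the two factors have the same sign. Divide by the marginal densities at the points $x_j$ and integrate as before to obtain the second claim. ∎

### C.2 Proof of Thm. 5.1

**The hypotheses.** The conditional independences hold by construction. We have $\partial_uf_u(t)=(t-\mu_u)f_u(t)$, where $\mu_u\in[0,1]$ is the mean of $f_u$. So $\int|\partial_uf_u|\le1$, and (A2) holds with all constants equal to $\frac12$.

For (A1), apply Lemma C.1 with $\nu_j$ the law of $U$ given $U\in B_j$ and $X=x$. For (A3), apply it with $\nu_j$ the law of $X$ given $X\in A_j$, for $j\le K$.

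**(i)** Split the proxy bin containing $\frac12$ at that point, and let $Q'$ be the resulting $(K+1)\times I$ matrix. Since $K+1\le I$, Lemma C.1 shows that $Q'^\top$ is injective.

The pairs $(X,Y)$ and $(X,W)$ have the same law. Thus $q=Q'^\top h$, where $h$ is the indicator vector of the refined bins in $[0,\frac12]$. Every vector $Q^\top b$ equals $Q'^\top b'$ for some $b'$ whose entries on the two split pieces agree. Those entries of $h$ differ, so $q\notin\operatorname{col}(Q^\top)$.

The least-squares residual is continuous at a design of full rank. The law of large numbers therefore gives
$$\frac{T_y}{n}\to_p\min_b\sum_i\frac{p_i\,(q-Q^\top b)_i^2}{q_i(1-q_i)}>0.$$

**(ii)** Choose $\beta$ so that $\beta(\tilde W)=\mathbf 1\{W\le\frac12\}$ almost surely. Then $\delta=0$. Since $g(u)=1/(1+e^{u/2})\in[\frac38,\frac12]$,
$$\sigma_i^2=\operatorname{Var}(Z-\beta(\tilde W)\mid X\in A_i)=2E\big[g(U)(1-g(U))\mid X\in A_i\big]\ge\tfrac{15}{32}.$$
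On the other hand, $\hat s_i^2\le\frac14$. So (1) gives $T_y\ge\frac{15}8\,T(\hat Q,\sigma)$ whenever $T_y$ is defined, which happens with probability tending to one. The conditions of Thm. 4.3(b) hold, and Steps 1–2 of its proof give $T(\hat Q,\sigma)\to_d\chi_r^2$.

**(iii)** In the changed model, $Y$ given $(U,X)$ still has density $f_U$. The laws of $(X,U,Y)$ and $(X,U,W)$ are therefore unchanged, and the hypotheses involve only these two laws. Now $Z=\beta(\tilde W)$ almost surely, with $\beta$ as in (ii). Thus $\hat q=\hat Q^\top\beta$ and $T_y=0$. ∎

### C.3 Proof of Prop. 5.3

Let $\pi_x$ be the density of $(W,Y)$ given $X=x$, and let $\pi$ be its marginal density. Both are bounded above and away from zero, uniformly in $x$. We can therefore choose $\eta\in(0,1)$ with $\pi_x\ge\eta\pi$ for all $x$.

Draw a new latent variable $U$ from the marginal law $P_X$. Given $U=u$, draw independently
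$$(W,Y)\sim\frac{\pi_u-\eta\pi}{1-\eta},\qquad X=\begin{cases}u&\text{with probability }1-\eta,\\ \text{a fresh draw from }P_X&\text{with probability }\eta.\end{cases}$$
Then $X\sim P_X$ and $X\perp\!\!\!\perp(W,Y)\mid U$.

Given $X=x$, the variable $U$ equals $x$ with probability $1-\eta$, and otherwise has law $P_X$. So $(W,Y)$ given $X=x$ has density $(\pi_x-\eta\pi)+\eta\pi=\pi_x$. The observed law is thus reproduced, and (A3) is inherited from Thm. 5.1. Condition (A2) holds because $\pi_u$ is uniformly Lipschitz in $u$.

For (A1), let $F$ be the second matrix in Lemma C.1, with $\nu_j$ the law of the new $U$ given $U\in B_j$ and $X=x$. Let $v$ be the probability vector of $\tilde W$. The columns of $F$ sum to one, so
$$(1-\eta)\,P(\tilde W\mid\tilde U,x)=F-\eta v\mathbf 1^\top=(\mathrm{Id}-\eta v\mathbf 1^\top)F.$$
The right side has determinant $(1-\eta)\det F\ne0$. ∎
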